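# Hypergraph Cover with Multiple Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unweighted vertex cover in hypergraphs of rank $f\ge2$ when every vertex has $d$ hard capacity constraints. An edge consumes arbitrary nonnegative amounts of $d$ resources at the vertex that covers it, and it may be split among the chosen vertices.

For one constraint, Saha and Khuller [ICALP 2012] gave an $O(f)$ approximation, which Kao and Wong [SODA 2017] improved to $f$. We show that the ratio $f$ survives up to $f-1$ constraints. In general we obtain the ratio $\max\{f,d+1\}$, which is exactly the integrality gap of the natural LP. We also prove that for every fixed $d\ge2$ it is NP-hard to approximate within $d-\epsilon$, even on simple graphs. The best possible ratio is therefore between $d$ and $d+1$ when $d\ge f$, unless P = NP. It is exactly $f$ when $d<f$, assuming also the Unique Games Conjecture.

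With vertex weights, two constraints already rule out polylogarithmic approximation unless P = NP. Our algorithm extends to multi-cover and to assignment costs. It also handles unsplittable edges, with an additive violation of the capacities, and partial covers, with an additive loss in the cost.

## 1 Introduction

A set cover instance in which each element lies in at most $f$ sets is a vertex cover instance in a hypergraph of rank $f$. Its $f$ approximation is one of the earliest uses of LP rounding [9]. Hard capacities limit both the number of elements that a set can serve and the number of copies of the set that can be bought. Simple threshold rounding fails in their presence.

In this paper each set has several such capacities. Formally, let $G=(V,E)$ be a hypergraph, possibly with parallel edges, in which each edge has at most $f\ge2$ vertices. A vertex $v$ has $m(v)\ge1$ available copies and a capacity vector $k(v)\in\mathbb Q_{\ge0}^d$. An edge $e$ has a demand vector $p(e,v)\in\mathbb Q_{\ge0}^d$ at each $v\in e$. A solution picks $x(v)\in\{0,\dots,m(v)\}$ copies of each vertex. It divides each edge $e$ among its chosen vertices in fractions $y(e,v)$, so that in every coordinate
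$$\sum_{e\ni v}p(e,v)\,y(e,v)\le k(v)\,x(v).$$
The goal is to minimize $\sum_v x(v)$. We call this problem $d$-VCHC.

For $d=1$, unit demands and integer capacities, a flow computation makes the assignment integral, and we recover vertex cover with hard capacities. For general demands, even deciding whether an integral assignment exists includes the Partition problem. One must then either split edges or violate capacities, and we treat both options.

The case $d=1$ is well understood. Wolsey's greedy algorithm [21] gives a logarithmic approximation, even with vertex weights. Chuzhoy and Naor [3] showed that the weighted problem is set-cover hard on graphs. For unweighted simple graphs they gave a 3 approximation, which Gandhi et al. [8] improved to 2. Saha and Khuller [18] obtained a constant factor for multigraphs and $O(f)$ for hypergraphs. Cheung, Goemans and Wong [2] reduced the latter to $2f$. Finally, Kao [10] and Wong [22] reached $f$. This is optimal under the Unique Games Conjecture [11], a proof of which has recently been announced [16].

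Saha and Khuller motivated the problem by data centers. A job can run only on the few machines that hold its data, typically three, and one wants to switch on as few machines as possible. They modeled a machine by one capacity and jobs by a fixed processing time, and remarked that the scheduling model of [5] leads to multiple capacity constraints. So does any machine limited in both processor time and memory. *How many hard capacities can a vertex carry before the ratio $f$ is lost, and how fast does the ratio grow afterwards? We show that $f-1$ capacities cost nothing, that $f+1$ are too many unless P = NP, and that the ratio then equals the number of capacities up to an additive one.*

The closest work with several constraints that we know is on machine activation. Khuller, Li and Saha [12] gave a logarithmic approximation for the activation cost of unrelated machines while violating the makespan by a constant factor. Li and Khuller [15] allowed $d$ linear constraints per machine, and obtained a logarithmic approximation while violating the constraints by a factor $O(d)$. Both works allow arbitrary costs, and neither exploits a bound on the number of machines available to a job. In vector bin packing, where every job can use every machine, the best asymptotic ratio for fixed $d$ is $\Theta(\log d)$ [1, 19]. Our lower bound shows that restricting each job to at most two machines makes the dependence on $d$ linear.

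Our algorithm rounds the natural LP relaxation. We next explain where the earlier roundings lose and how we avoid that loss.

### 1.1 Our Approach and Contributions

Call a vertex *big* if its LP value reaches a threshold, and *small* otherwise. Saha and Khuller [18] round up the big vertices and choose among the small ones by solving a multi-set multi-cover (MM) problem. Its elements are the capacity constraints of big vertices. The cost of their rounding is linear in the fractional cost and in the number of elements, and the second term is charged to the big vertices. The works [2, 22] sharpen this by using extreme points and keeping the ratios $y(e,v)/x(v)$ of the small vertices fixed. We adopt this framework, including the cap of $1/f$ on small variables used in [22].

With $d$ constraints, a big vertex may be charged for $d$ small vertices. A vertex of value close to $1/f$ cannot pay this. Lowering the threshold to $1/\alpha$ frees all vertices of value at most $1-(f-1)/\alpha$ from the charge. But the others can pay only if $\alpha-(f-1)\ge d+1$. In this accounting, the losses due to $f$ and to $d$ add up.

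We use all thresholds at once. Rounding up a big vertex creates spare capacity, which we express as a *tolerance*: changes to variables below the tolerance cannot overload the vertex. We then lower a ceiling on the small variables from $1/f$ toward $0$. A variable that reaches the ceiling is frozen, and a constraint is discarded when the ceiling reaches its tolerance. As a result, a big vertex with a small budget is charged only for small vertices whose own LP values pay most of their cost. For $d=1$ this is also a short new proof of the theorem of Kao and Wong.

For the lower bound, we use one resource to pass load along a path. Each vertex of the path can accept that load only if $d-1$ further vertices are bought to free its other resources. This simulates a very expensive vertex in an unweighted instance.

Our contributions are as follows.

- We give a deterministic $\max\{f,d+1\}$ approximation for $d$-VCHC, matching the integrality gap of the LP (Theorem 2).
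- For fixed $d\ge2$, we prove NP-hardness within $d-\epsilon$ already for $f=2$ (Theorem 3). For $d\ge f$, we do not close the remaining gap between $d$ and $d+1$.
- With vertex weights and $f=d=2$, we prove NP-hardness within $2^{\log^{1-\epsilon}s}$, where $s$ is the input size (Theorem 4). Thus Wolsey's bound does not extend to two constraints.
- If each edge must be covered $b<f$ times by distinct vertices, we obtain the ratio $\max\{f-b+1,d+1\}$, even with assignment costs (Theorem 5).
- If edges cannot be split, the same ratios hold when each capacity may be exceeded by $d$ times the largest demand on it (Theorem 6). With $\kappa$ partial covering requirements and split edges, the cost is at most $\max\{f,d+1\}\cdot\mathrm{OPT}+\kappa$ (Theorem 7).

Section 2 gives the algorithm and Section 3 the lower bounds. The remaining proofs and the extensions are in the appendix.

## 2 Vertex Cover on Hypergraphs with $d$ Hard Capacities

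We use the following relaxation, denoted $\mathsf{LP}_d$.

$$\text{minimize}\quad\sum_{v\in V}x(v)$$

subject to

$$\sum_{v\in e}y(e,v)=1\qquad\forall e\in E,\tag{1}$$
$$0\le y(e,v)\le x(v)\qquad\forall e\in E,\ v\in e,\tag{2}$$
$$\sum_{e\ni v}p(e,v)\,y(e,v)\le k(v)\,x(v)\qquad\forall v\in V,\tag{3}$$
$$0\le x(v)\le m(v)\qquad\forall v\in V.\tag{4}$$

Each constraint (3) consists of $d$ inequalities. The solutions of $d$-VCHC are exactly the feasible points with integral $x$. We assume that the LP is feasible and fix an optimal solution $(x^*,y^*)$.

### 2.1 Rounding Algorithm

**Step 1. Division into big and small vertices.** Let
$$B=\{u: x^*(u)\ge1/f\},\qquad S=\{v:0<x^*(v)<1/f\}.$$
By (1) and (2), every edge contains a big vertex, and hence at most $f-1$ small ones.

For $v\in e\cap S$, put $\lambda(e,v)=y^*(e,v)/x^*(v)\in[0,1]$. If the small vertices take new values $z\in[0,1/f]^S$ and keep these ratios, they cover $e$ to the extent
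$$s_e(z)=\sum_{v\in e\cap S}\lambda(e,v)\,z(v)<1.$$
The big vertices $u\in e\cap B$ share the rest of $e$ in their original proportions
$$\pi(e,u)=\frac{y^*(e,u)}{1-s_e(x^*)},$$
which sum to one. The load vector of $u\in B$ is then
$$L_u(z)=\sum_{e\ni u}p(e,u)\,\pi(e,u)\,\bigl(1-s_e(z)\bigr).$$
By (3), $L_u(x^*)\le k(u)x^*(u)$.

**Step 2. Tolerances.** For $u\in B$, define
$$q(u)=\frac{x^*(u)}{\lceil x^*(u)\rceil},\qquad t(u)=\frac{1-q(u)}{f-1}.$$
If $x^*(u)\le1$ then $q(u)=x^*(u)$, and otherwise $q(u)>1/2$. Hence $q(u)\in[1/f,1]$ and $t(u)\in[0,1/f]$.

**Step 3. The multi-set multi-cover problem.** Create an element $a=(u,i)$ for each $u\in B$ and each $i\in\{1,\dots,d\}$. Its tolerance is $t(a)=t(u)$. Its multiplicity in the set $v\in S$, which need not be an integer, and its requirement are
$$M(a,v)=\sum_{e\ni u,v}p_i(e,u)\,\pi(e,u)\,\lambda(e,v),\qquad r(a)=\sum_{v\in S}M(a,v)\,x^*(v).$$
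Say that $z$ *covers* $a$ if $\sum_vM(a,v)z(v)\ge r(a)$. Expanding $L_u(z)-L_u(x^*)$ gives the following.

**Observation 1.** *A vector $z$ covers all $d$ elements of $u$ if and only if $L_u(z)\le L_u(x^*)$.*

For a number $t$, let $z\vee t$ be the vector with coordinates $\max\{z(v),t\}$. In Section 2.2 we prove the following theorem.

**Theorem 1.** *Consider an MM instance with nonnegative multiplicities and tolerances $t(a)\in[0,1/f]$. Suppose that $z^0\in[0,1/f]^S$ covers every element, and let $w\in\mathbb Q^S$ be arbitrary. In polynomial time one can find $z\in[0,1/f]^S$ such that*

1. *$w\cdot z\le w\cdot z^0$;*
2. *every element $a$ is covered by $z\vee t(a)$;*
3. *$|\{v:z(v)>0\}|\le f\sum_v z(v)+\sum_a\bigl(1-f\,t(a)\bigr)$.*

Apply it with $z^0=x^*|_S$ and $w=(1,\dots,1)$, and let $z$ be the result.

**Step 4. Selecting vertices and assigning edges.** Set $x(u)=\lceil x^*(u)\rceil$ for $u\in B$, and $x(v)=1$ for each $v\in S$ with $z(v)>0$. No other vertex is chosen. Let $\sigma_e=\min\{1,f\,s_e(z)\}$, and set
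$$y(e,u)=\pi(e,u)(1-\sigma_e)\quad(u\in e\cap B),\qquad y(e,v)=\frac{\sigma_e}{s_e(z)}\,\lambda(e,v)z(v)\quad(v\in e\cap S).$$
The last expression is read as $0$ when $s_e(z)=0$, and all other assignment variables are $0$.

**Lemma 1.** *The pair $(x,y)$ is a feasible solution of $d$-VCHC.*

**Theorem 2.** *For all $f\ge2$ and $d\ge1$, the algorithm runs in polynomial time and returns a solution of $d$-VCHC of cost at most $\max\{f,d+1\}\sum_vx^*(v)$. The integrality gap of $\mathsf{LP}_d$ is exactly $\max\{f,d+1\}$.*

### 2.2 Proof of Theorem 1

Let $1/f=\theta_0>\theta_1>\dots>\theta_{h+1}=0$ be the distinct numbers among $1/f$, $0$ and the tolerances.

**Algorithm 1** (Lowering the ceiling). Start with $z=z^0$. For $j=0,1,\dots,h$, perform the following stage.

1. Let $F_j=\{v:0<z(v)<\theta_j\}$ and $A_j=\{a:t(a)<\theta_j\}$.
2. Keep the coordinates outside $F_j$ fixed. Minimize $w\cdot z$ subject to covering the elements of $A_j$ and to $0\le z(v)\le\theta_j$ for $v\in F_j$.
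3. Replace $z$ by an optimal extreme point of this LP.

The sets $A_j$ decrease, so the current vector is feasible at the start of each stage. This proves property 1. After the data are scaled to integers, each stage multiplies a common denominator of $z$ by at most a subdeterminant of $M$. All numbers therefore have polynomial length, and the running time is polynomial.

For property 2, an element of tolerance $0$ lies in $A_h$, so the final $z$ covers it. Suppose that $t(a)=\theta_j>0$, and let $z'$ be the vector at the start of stage $j$. Then $z'$ covers $a$: this holds by assumption if $j=0$, and because $a\in A_{j-1}$ otherwise. Coordinates of $z'$ that are at least $\theta_j$ never change again, and the others are below $t(a)$. Hence $z'\le z\vee t(a)$. Since $M\ge0$, the vector $z\vee t(a)$ covers $a$.

For property 3, the extreme point found in stage $j$ has at most $|A_j|$ coordinates in $(0,\theta_j)$. Later stages change only these coordinates. For $\theta\in(\theta_{j+1},\theta_j]$ we have $A_j=\{a:t(a)<\theta\}$. The final vector therefore satisfies
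$$|\{v:0<z(v)<\theta\}|\le|\{a:t(a)<\theta\}|\qquad\text{for all }\theta\in(0,1/f].$$
Integrating over $\theta$ gives
$$\sum_{v:\,z(v)>0}\Bigl(\frac1f-z(v)\Bigr)\le\sum_a\Bigl(\frac1f-t(a)\Bigr).$$
Multiplying by $f$ yields property 3. ∎

## 3 Hardness of Approximation

Fix $d\ge2$. We encode a monotone formula of depth three as an instance on a simple graph with $m(v)=1$ for all $v$.

The formula has $n$ *terms* and $N$ *clauses*. Term $j$ is the conjunction of $(d-1)\ell_j$ distinct variables, where $\ell_j\ge1$. A clause is a nonempty set $C\subseteq\{1,\dots,n\}$, read as a disjunction of terms. The formula is the conjunction of its clauses. Let $\ell=\max_j\ell_j$, and fix a parameter $\gamma\in[0,1/(4nN)]$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_h$ for the $h$-th unit vector.

**Vertices.**

- Each variable is a vertex of capacity $n\mathbf 1$.
- Each clause $C$ is a vertex of capacity $\frac{|C|-1}{N}\mathbf 1$.
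- Each term $j$ has *gates* $g(j,1),\dots,g(j,\ell_j)$, each of capacity $(1,1+\gamma,\dots,1+\gamma)$.

**Edges.**

- *Variable edges.* Divide the variables of term $j$ into $\ell_j$ groups of size $d-1$, and number each group by $h=2,\dots,d$. Join variable $h$ of group $i$ to $g(j,i)$, with demand $\mathbf 1_h$ at both ends.
- *Path edges.* For $i<\ell_j$, join $g(j,i)$ to $g(j,i+1)$. The demand is $(1,\gamma,\dots,\gamma)$ at $g(j,i)$ and $\mathbf 1$ at $g(j,i+1)$.
- *Clause edges.* For $j\in C$, join $C$ to $g(j,1)$, with demand $\frac1N\mathbf 1$ at both ends.

As in the reduction of Chuzhoy and Naor [3], a clause vertex has room for all but one of its edges. The load that it sheds must now travel along an entire path. Call a term *live* in a solution if all its gates and all its variables are chosen.

**Lemma 2.** *Let $J$ be a set of terms that meets every clause. All gates, all clause vertices and the variables of the terms in $J$ together form a feasible solution with an integral assignment.*

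**Lemma 3.** *Suppose that all edges are fractionally assigned to chosen vertices, and no capacity is exceeded by more than $\eta=1/(4nN\ell)$. Then every clause contains a live term.*

When terms have disjoint variables, there are $d-1$ variables for each gate. We arrange that a yes-instance needs little beyond the gates, while a no-instance needs almost every vertex.

**Theorem 3.** *For every fixed $d\ge2$ and $\epsilon>0$, it is NP-hard to approximate $d$-VCHC within $d-\epsilon$ on simple graphs with unit multiplicities. For $f=2$, the same hardness holds in each of the following settings.*

*(a) All vertices have the same capacity vector, and the demand of an edge does not depend on the vertex that covers it. Here edges of size one are allowed, and numbers are given in binary.*

*(b) The input is a multigraph with demands in $\{0,1\}^d$ and integer capacities. The algorithm may exceed each capacity by a fixed additive constant, and it is compared with the best solution that has an integral assignment and violates no capacity.*

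**Theorem 4.** *For every $\epsilon>0$, the vertex-weighted version of $2$-VCHC on graphs is NP-hard to approximate within $2^{\log^{1-\epsilon}s}$, where $s$ is the input size. This holds even for weights in $\{0,1\}$.*

# APPENDIX

## 4 Omitted Proofs

### 4.1 Proof of Lemma 1

The big vertices cover $1-\sigma_e$ of edge $e$, and the chosen small vertices cover $\sigma_e$. The bounds $x(v)\le m(v)$ hold because each $m(v)$ is a positive integer. It remains to check the capacities.

For $v\in S$ we have $y(e,v)\le f z(v)\lambda(e,v)\le\lambda(e,v)$. Dividing (3) by $x^*(v)$ gives $\sum_ep(e,v)\lambda(e,v)\le k(v)$. So one copy of $v$ suffices.

Now fix $u\in B$, and write $q=q(u)$ and $z^u=z\vee t(u)\in[0,1/f]^S$. We claim that every edge $e\ni u$ satisfies
$$q\,(1-\sigma_e)\le1-s_e(z^u).\tag{5}$$
If $\sigma_e=1$, this holds because $s_e(z^u)<1$. Otherwise $\sigma_e=f s_e(z)$. Using $|e\cap S|\le f-1$ and $\lambda\le1$, and then $qf\ge1$, we get
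$$1-s_e(z^u)\ \ge\ 1-s_e(z)-(f-1)t(u)\ =\ q-s_e(z)\ \ge\ q\,\bigl(1-f s_e(z)\bigr).$$
This proves (5).

Multiply (5) by $p(e,u)\pi(e,u)$ and sum over $e\ni u$. By property 2 of Theorem 1 and Observation 1,
$$q\sum_{e\ni u}p(e,u)\,y(e,u)\ \le\ L_u(z^u)\ \le\ L_u(x^*)\ \le\ k(u)x^*(u)\ =\ q\,k(u)x(u).$$
Dividing by $q$ completes the proof. ∎

### 4.2 Proof of Theorem 2

Feasibility is Lemma 1, and the running time follows from Theorem 1. Let $\alpha=\max\{f,d+1\}$. We have $1-f\,t(u)=\frac{fq(u)-1}{f-1}\ge0$, and each big vertex has $d$ elements. Properties 1 and 3 of Theorem 1 give
$$\sum_vx(v)\le f\sum_{v\in S}x^*(v)+\sum_{u\in B}\Bigl(\lceil x^*(u)\rceil+d\,\frac{fq(u)-1}{f-1}\Bigr).$$
For every $q\in[1/f,1]$,
$$1+d\,\frac{fq-1}{f-1}\le\alpha q.$$
Indeed, both sides are affine in $q$, and at the two endpoints the inequality reads $1\le\alpha/f$ and $d+1\le\alpha$. Since $\lceil x^*(u)\rceil\ge1$, it follows that
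$$\lceil x^*(u)\rceil+d\,\frac{fq(u)-1}{f-1}\ \le\ \lceil x^*(u)\rceil\,\alpha\,q(u)\ =\ \alpha\,x^*(u).\tag{6}$$
The cost is therefore at most $\alpha\sum_vx^*(v)$.

Two examples with unit multiplicities give the matching gap. The first is the complete $f$-uniform hypergraph on $n$ vertices with zero demands. Its optimum is $n-f+1$, and its LP value is at most $n/f$.

The second is a star with center $u$ and leaves $v_1,\dots,v_d$. Join $u$ to $v_i$ by $R\ge2$ parallel edges with demand $\mathbf 1_i$ at both ends, and give every vertex capacity $(R-1)\mathbf 1$. Each bundle needs both of its ends, so the optimum is $d+1$. The LP has a solution with $x(u)=1$, $x(v_i)=1/(R-1)$ and $y(e,v_i)=1/R$. Its value tends to $1$ as $R\to\infty$. ∎

### 4.3 Proof of Lemma 2

For $j\in J$, assign the variable edges to the variables, each path edge to its later gate, and the clause edges to $g(j,1)$. Every gate of term $j$ then has load at most $\mathbf 1$.

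For $j\notin J$, assign the variable edges to the gates, each path edge to its earlier gate, and the clause edges to the clause vertices. Every gate of term $j$ then has load at most $(1,1+\gamma,\dots,1+\gamma)$.

A variable receives at most $n$ edges. A clause $C$ receives at most $|C|-1$ edges, because it meets $J$. ∎

### 4.4 Proof of Lemma 3

Fix a term $j$. Let $a_0$ be the load that the clause edges put on each coordinate of $g(j,1)$. For $1\le i<\ell_j$, let $a_i$ be the fraction of the $i$-th path edge assigned to $g(j,i+1)$. Thus the edges preceding $g(j,i)$ put load $a_{i-1}$ on each of its coordinates.

For $i<\ell_j$, the first coordinate of $g(j,i)$ gives $a_{i-1}+(1-a_i)\le1+\eta$. That is,
$$a_{i-1}\le a_i+\eta.\tag{7}$$

Suppose that term $j$ is not live. If some gate $g(j,i)$ is not chosen, then $a_{i-1}=0$. Otherwise some variable, say number $h$ in group $i$, is not chosen. Its edge lies wholly on $g(j,i)$, so coordinate $h$ gives $a_{i-1}+1\le1+\gamma+\eta$. In both cases $a_{i-1}\le\gamma+\eta$ for some $i\le\ell_j$. By (7),
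$$a_0\le\gamma+\ell\eta\le\frac1{2nN}.$$

If a clause $C$ had no live term, each coordinate of its load would be at least
$$\frac{|C|}N-\frac{|C|}{2nN}\ \ge\ \frac{|C|-1}N+\frac1{2N}.$$
This exceeds its capacity by more than $\eta$, a contradiction. ∎

### 4.5 Proof of Theorem 3

We use the following theorem of Dinur, Guruswami, Khot and Regev [6]. For every $\delta>0$, given a hypergraph of sufficiently large constant uniformity with vertex weights $\omega_j\ge0$ summing to one, it is NP-hard to distinguish between these two cases:

- *Yes:* some vertex cover has weight at most $\delta$.
- *No:* every vertex cover has weight at least $1-\delta$.

Let this hypergraph have $n$ vertices and $N$ edges, and put $K=\lceil(n+N)/\delta\rceil$. For each vertex $j$, create a term with its own variables and with $\ell_j=\lfloor K\omega_j\rfloor+1$. The clauses are the hyperedges. Apply the construction of Section 3, which has polynomial size.

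In the yes case, Lemma 2 gives a solution of cost at most
$$N+(K+n)+(d-1)(\delta K+n)\le(1+2d\delta)K.$$
In the no case, the live terms of any solution form a vertex cover, by Lemma 3. A live term $j$ accounts for $d\ell_j\ge dK\omega_j$ chosen vertices, and these sets of vertices are disjoint. So the cost is at least $d(1-\delta)K$. For small enough $\delta$, the ratio of the two bounds exceeds $d-\epsilon$.

*Setting (a).* Take $\gamma=1/(4nN)$. At gate $g(j,i)$, multiply coordinates $2,\dots,d$ of the capacity and of all demands by $\gamma^{i-1}$. This leaves the feasible solutions unchanged, and the numbers have polynomial length. The $i$-th path edge now has demand $(1,\gamma^i,\dots,\gamma^i)$ at both ends, and clause edges are unaffected. Give each variable edge its new demand at the variable too, where the capacity never binds.

Finally, raise every capacity to $2n\mathbf 1$. Attach to each gate and each clause vertex an edge of size one whose demand equals the increase. The solution of Lemma 2 chooses all these vertices, so it remains feasible. Every solution of the new instance gives a solution of the old one, so the lower bound in the no case still holds.

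*Setting (b).* Take $\gamma=0$. Let the positive integer $\Delta$ bound the permitted violation, and put $R=4nN\ell\Delta$. Multiply all capacities by $R$. Replace each clause edge by $R/N$ parallel edges of demand $\mathbf 1$, and every other edge by $R$ parallel copies.

The solution of Lemma 2 remains feasible and integral. Conversely, take an assignment that exceeds capacities by at most $\Delta$, and average it over parallel copies. This gives an assignment in the original instance that exceeds capacities by at most $\Delta/R=\eta$. Lemma 3 applies to it. ∎

### 4.6 Proof of Theorem 4

Consider the problem of satisfying a monotone AND–OR–AND formula with the fewest true variables. Dinur and Safra [7] proved that, for every $\epsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\epsilon}s}$, where $s$ is the size of the formula.

For $d=2$, every such formula has the form required in Section 3. Take $\gamma=0$, and give weight one to the variables and weight zero to all other vertices. By Lemma 2, a satisfying assignment gives a solution of no greater weight. By Lemma 3, the chosen variables of any solution satisfy the formula. The reduction therefore preserves approximation ratios. It has polynomial size, and $\epsilon$ is arbitrary, so the theorem follows. ∎

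## 5 Multi-Cover with Hard Capacities and Assignment Costs

Suppose that edge $e$ has an integer requirement $b(e)$ with $1\le b(e)\le|e|$. We replace (1) by $\sum_vy(e,v)=b(e)$ and add the constraints $y(e,v)\le1$. We also add $\sum_{e,v}c(e,v)y(e,v)$ to the objective, for arbitrary costs $c(e,v)\ge0$. Let
$$\varphi=\max\Bigl\{2,\ \max_e\bigl(|e|-b(e)+1\bigr)\Bigr\}.$$
Without capacities or assignment costs, threshold rounding achieves the ratio $\varphi$ (see [17]).

**Theorem 5.** *With unit vertex costs and fractional assignments, this problem has a polynomial time $\max\{\varphi,d+1\}$ approximation.*

*Proof.* Run the algorithm with $\varphi$ in place of $f$, with the changes described below.

An edge $e$ has at most $\varphi-1$ small vertices. Otherwise $\varphi$ of them would contribute less than $1$ in total, while its other $|e|-\varphi$ vertices would contribute at most $b(e)-1$. In particular $s_e(z)<1$ for all $z\in[0,1/\varphi]^S$.

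*Choice of the proportions.* Fix $e$, and write $s=s_e(x^*)$, $b=b(e)$ and $y_u=y^*(e,u)$. Then $\sum_{u\in e\cap B}y_u=b-s$. We construct a probability vector $\pi$ on $e\cap B$ such that
$$(1-s)\pi_u\le y_u\qquad\text{and}\qquad s\,\pi_u\le1-y_u.\tag{8}$$
Let $H=\{u\in e\cap B:y_u>1-s\}$.

- If $|H|\ge b$, then $s>0$ and $\sum_{u\in H}(1-y_u)\ge|H|-(b-s)\ge s$. Let $\pi$ be supported on $H$ and proportional to $1-y_u$. This gives the second inequality of (8). The first holds because $y_u>1-s$ on $H$.
- If $|H|\le b-1$, then $\sum_{u\in(e\cap B)\setminus H}y_u\ge1-s$. Let $\pi$ be supported outside $H$ and proportional to $y_u$. This gives the first inequality of (8). The second holds because $1-y_u\ge s$ outside $H$.

Set $\pi(e,u)=\pi_u$ and $y_0(e,u)=y_u-(1-s)\pi_u$. By (8),
$$y_0(e,u)\ge0,\qquad y_0(e,u)+\pi(e,u)\le1,\qquad\sum_{u\in e\cap B}y_0(e,u)=b-1.$$

*Feasibility.* Add the constant $y_0(e,u)$ to the share of $u$ in $e$, both in the definition of $L_u$ and in Step 4. The shares at $z=x^*$ are again $y^*$, and Observation 1 still holds. The final shares of $e$ lie in $[0,1]$ and sum to $b(e)$. Inequality (5) is unchanged, and $q(u)y_0(e,u)\le y_0(e,u)$. So the proof of Lemma 1 applies.

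*Cost.* Let $\Gamma(z)$ be the assignment cost when small vertices have shares $\lambda(e,v)z(v)$ and big vertices have shares $y_0(e,u)+\pi(e,u)(1-s_e(z))$. This function is affine, and $\Gamma(x^*)$ is the assignment cost of the LP solution. In Theorem 1, let $w$ be the linear part of $\sum_vz(v)+\Gamma(z)$.

Since $s_e(z)\le\sigma_e\le\varphi s_e(z)$, the final assignment costs at most $\varphi\Gamma(z)$. By property 3 of Theorem 1 and by (6), the total cost is at most
$$\varphi\Bigl(\sum_{v\in S}z(v)+\Gamma(z)\Bigr)+\max\{\varphi,d+1\}\sum_{u\in B}x^*(u).$$
By property 1, the bracket is at most its value at $x^*$, which proves the theorem. ∎

## 6 Unsplittable Edges and Machine Activation

Once the vertices are chosen, the assignment can be rounded by standard iterative relaxation [13, 14]. We include the argument.

**Theorem 6.** *Let $(x,y)$ be a solution given by Theorem 2 or Theorem 5. In polynomial time one can find an integral assignment to the same vertices, of no greater assignment cost, in which the $i$-th load of each vertex $v$ is at most*
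$$k_i(v)x(v)+d\max_{e\ni v}p_i(e,v).$$
*No violation is needed if the demands are in $\{0,1\}^d$, the capacities are integers, and at each vertex $v$ the $d$ sets $\{e:p_i(e,v)=1\}$ form a laminar family.*

*Proof.* Keep $x$ fixed. Initially all chosen vertices are *constrained*. In each round, find a cheapest extreme point of the assignment LP with the capacity constraints of the constrained vertices only. Permanently fix all variables that equal $0$ or $1$.

Suppose that $n_y>0$ fractional variables remain, on $n_e$ edges, and that $n_c$ vertices are constrained. At an extreme point, $n_y\le n_e+dn_c$. The fractional variables of each of these edges sum to a positive integer. Hence $n_y\ge2n_e$, so $n_c\ge1$, and
$$\sum_{y(e,v)\text{ fractional}}\bigl(1-y(e,v)\bigr)\le n_y-n_e\le dn_c.$$
Some constrained vertex $v$ therefore contributes at most $d$ to this sum. Drop its constraints. Its $i$-th load can later grow by at most $d\max_ep_i(e,v)$. The process ends after at most $|V|$ vertices have been released, and the cost never increases.

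In the laminar case, the constraints at each vertex can be represented by a forest of arcs with integer capacities. The assignment problem is then a minimum cost flow problem, which has an integral optimum. ∎

**Corollary 1.** *Consider unrelated machines on which each job has processing time at most $T$ on at most $f\ge2$ machines. If $A$ machines suffice for makespan $T$, then in polynomial time one can find a schedule of makespan at most $2T$ on at most $fA$ machines.*

*Proof.* Let each job be the edge consisting of the machines on which it takes time at most $T$. Apply Theorems 2 and 6 with $d=1$, unit multiplicities and capacities $T$. ∎

## 7 Partial Covering with Multiple Hard Capacities

We return to the objective $\sum_vx(v)$ and relax (1) to $\sum_vy(e,v)\le1$. We are given $\kappa$ requirements
$$\sum_e\beta_j(e)\sum_{v\in e}y(e,v)\ge\rho_j\qquad(j=1,\dots,\kappa),$$
with $\beta_j(e)\ge0$. For one capacity and unit demands, the ratio $f$ is known for a single requirement on the number of covered edges [20]. The ratio $f+\epsilon$ is known for a constant number of disjoint groups of edges [4]. The next theorem allows any number of capacities.

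**Theorem 7.** *With fractional assignments, one can find in polynomial time a solution of cost at most $\max\{f,d+1\}\cdot\mathrm{OPT}+\kappa$.*

*Proof.* Following [18], add a dummy vertex $\bot$ to every edge to take its uncovered part. Give it $\kappa$ constraints, with demands $\beta_j(e)$ and capacities $\sum_e\beta_j(e)-\rho_j$. Fix $x(\bot)=1$ and omit it from the objective. Run the algorithm with the *original* value of $f$, treating $\bot$ as a big vertex with $q(\bot)=1$ and $t(\bot)=0$.

An edge may now contain $f$ small vertices. Still $s_e(x^*)<1$, because each small value is strictly below $1/f$. So the proportions $\pi$ are defined. Also $s_e(z)\le1$ for all $z\in[0,1/f]^S$.

An edge that contains a big vertex $u\ne\bot$ has at most $f-1$ small vertices, so (5) holds for $u$ as before. For $\bot$, inequality (5) reads $\sigma_e\ge s_e(z)$, which is true. Hence the proof of Lemma 1 applies.

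The $\kappa$ elements of $\bot$ add $\kappa$ to the bound in property 3 of Theorem 1. The rest of the cost analysis in Section 4.2 is unchanged. ∎
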